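\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Chernoff Bound for Composite Hypothesis Testing\\ of Unitary Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

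\begin{abstract}
We determine the optimal error exponents for testing composite hypotheses about a unitary oracle.
Liu and Wang (NeurIPS 2026) bounded the exponent for one-parameter families using the Remez inequality.
We find its exact value, under a mild regularity condition on the hypothesis sets, for oracles that depend on one phase, on several phases, or on an arbitrary unknown unitary.
A pair of exponents is achievable if and only if the hypotheses are separated by a plurisubharmonic function lying below the logarithmic norm of the complexified oracle.
This has several consequences:
\begin{itemize}
\item As the error tends to zero, the polynomial method becomes exact, including the leading constant.
\item A Stein lemma with strong converse holds for a point null hypothesis.
\item The exponents of a family $Ae^{-i\theta}+Be^{i\theta}+C$ depend on $A,B,C$ only through two eigenvalues.
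\item For threshold problems, including integer-order Tsallis entropy, we obtain the constant in front of $\log(1/\delta)/\epsilon$.
\end{itemize}
\end{abstract}

\section{Introduction}

The error of an optimal statistical test decays exponentially with the amount of data, and the exponent measures how well the hypotheses can be told apart.
For two distributions it is the Chernoff information \cite{Che52}, and Hoeffding \cite{Hoe65} found the trade-off between the two types of error.
The Chernoff exponent is also known for copies of two quantum states \cite{ACM+07,NS09}.

Unitary oracles behave differently.
Two fixed unitaries can be distinguished with no error by finitely many queries \cite{Aci01}, so the exponent of every pair is infinite.
For composite hypotheses it can be finite.
Extending an argument of Mande and de Wolf \cite{MdW23}, Liu and Wang \cite{LW26} studied the problem $\textsc{HT}(\Theta_0,\Theta_1)$ of deciding whether $\theta\in\Theta_0$ or $\theta\in\Theta_1$ from queries to a trigonometrically linear unitary $U(\theta)=Ae^{-i\theta}+Be^{i\theta}+C$.
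Their theorem implies that the exponent is at most $8|S|$ when the complement $S$ of $\Theta_1$ has measure at most $\pi/2$.
This bound does not depend on $A$, $B$, $C$, or the shape of the sets.

We ask for the exponent itself: \emph{what is the Chernoff information of $\textsc{HT}(\Theta_0,\Theta_1)$, and can the polynomial method find it?}
We give a formula and show that the polynomial method attains it.
The formula holds for any number of parameters.
At the level of exponents, it is therefore also an optimal form of the multi-parameter Remez principle that Liu and Wang ask for.

\subsection{Main results}

Our parameter space is a group $\Theta=\mathrm U(n_1)\times\dots\times\mathrm U(n_k)$ of block-diagonal matrices.
The setting of \cite{LW26} is $\Theta=\mathrm U(1)$, with points $x=e^{i\theta}$.
Let $X=\mathrm{GL}(n_1,\mathbb C)\times\dots\times\mathrm{GL}(n_k,\mathbb C)$.
The reflection $z^*=(z^\dagger)^{-1}$ of $X$ has fixed set $\Theta$.
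A \emph{polynomial on $X$} is a polynomial in the entries of $z$ and $z^{-1}$.
When all $n_j=1$, these are the trigonometric polynomials in $k$ phases.

\begin{definition}[Oracle family]
An \emph{oracle family} is a $d\times d$ matrix $U(z)$ of polynomials on $X$ that is unitary on $\Theta$.
It is \emph{faithful} if every polynomial on $X$ is a polynomial in the entries of $U(z)$ and $U(z)^{-1}$.
Its \emph{growth function} is
\[
\phi(z)=\log^+\|U(z)\|+\log^+\|U(z)^{-1}\|,\qquad \log^+t=\max\{\log t,0\}.
\]
\end{definition}

The family $U(z)=z$ is faithful, and it describes $k$ unknown phases or a completely unknown unitary.
Every nonconstant trigonometrically linear family is faithful as well (Section~\ref{sec:linear}).
Throughout, $U$ is a faithful family and $\Theta_0,\Theta_1\subseteq\Theta$ are disjoint nonempty compact sets.
As in \cite{LW26}, a query is a call to $U$ or $U^\dagger$, possibly controlled.

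\begin{definition}[Barrier]
Let $a_0,a_1>0$.
An \emph{$(a_0,a_1)$-barrier} is a plurisubharmonic function $w$ on $X$, with $w(z^*)=w(z)$, such that:
\begin{itemize}
\item $w\le\phi$ on $X$, and $w\le-a_b$ on $\Theta_b$ for $b=0,1$;
\item no path inside $\{w<0\}$ joins $\Theta_0$ to $\Theta_1$.
\end{itemize}
We write $\xi$ for the supremum of all $a$ for which an $(a,a)$-barrier exists.
\end{definition}

A \emph{bounded polynomial of degree $T$} is a polynomial $P(W)$ of degree at most $T$ in the entries of $W$ and at most $T$ in those of $W^\dagger$, with $0\le P\le1$ on $\mathrm U(d)$.
Its error at $x\in\Theta_b$ is $|P(U(x))-b|$.
The probability that a $T$-query test outputs $H_1$ is such a polynomial \cite{BBC+01,SY23}.

We call a compact set $E\subseteq\Theta$ \emph{solid} if each of its points is $\gamma(0)$ for some real-analytic curve $\gamma:(-1,1)\to\Theta$ with $\gamma(t)$ in the interior of $E$ for $t>0$.
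Examples are finite unions of closed arcs of positive length, and sets $\{F\le c\}$ with $c$ a regular value of a smooth function $F$.

\begin{theorem}[Exact error exponents]\label{thm:main}
Let $\Theta_0,\Theta_1$ be solid and let $a_0,a_1>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $T$-query tests whose error on $\Theta_b$ is at most $e^{-(a_b-o(1))T}$ as $T\to\infty$, for $b=0,1$.
\item[(ii)] For infinitely many $T$, there are bounded polynomials of degree $T$ with these errors.
\item[(iii)] An $(a_0,a_1)$-barrier exists.
\end{enumerate}
The implication (iii)$\Rightarrow$(i) holds for all compact hypothesis sets.
\end{theorem}

Let $Q_\delta$ be the least number of queries, and $\deg_\delta$ the least degree of a bounded polynomial, with both errors at most $\delta$.

\begin{corollary}[Chernoff bound]\label{cor:chernoff}
If $\Theta_0,\Theta_1$ are solid, then $0<\xi<\infty$ and
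\[
\lim_{\delta\to0}\frac{Q_\delta}{\log(1/\delta)}=\lim_{\delta\to0}\frac{\deg_\delta}{\log(1/\delta)}=\frac1\xi .
\]
\end{corollary}

The definition of $\xi$ involves a single copy of the oracle and no limit.
The usual subadditivity argument does not show that the limits above exist, because majority voting loses a factor of two in the exponent.

\paragraph{Relation to earlier work.}
For the phase gate $\operatorname{diag}(1,e^{i\theta})$, the equivalence of (i) and (ii) is known, since quantum signal processing realizes every bounded trigonometric polynomial exactly \cite{Haa19,MW24}.
Imai and Hayashi \cite{IH09} found the tail exponent of phase estimation for this gate.
In one variable, the rate of polynomial approximation of a locally constant function is classically given by a Green function \cite{Wal35,Fuc78,EY11}, and barriers generalize that description.

The signal processing argument depends on the Fej\'er--Riesz theorem and on removing one degree per query.
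Its multivariate versions cover only restricted classes of polynomials \cite{RC22,NKK+23}.
In general, algorithms correspond to completely bounded polynomials \cite{ABP19}, and query complexity can be polynomially larger than degree \cite{Amb06}.
Corollary~\ref{cor:chernoff} shows that, for a fixed problem, this gap disappears as $\delta\to0$.
We know of no earlier exact exponent for general multi-parameter hypotheses, or for general trigonometrically linear families.

\subsection{Applications}

Table~\ref{tab} compares our results with earlier bounds.

\begin{table}[htb]
\caption{Queries per unit of $\log(1/\delta)$ as $\delta\to0$. The bound $1/(8|S|)$ is for trigonometrically linear families with $|S|\le\pi/2$.}
\label{tab}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Prior results & This paper\\
\midrule
Several phases, or a general unitary & at least the degree bound \cite{BBC+01,SY23} & equal to it, namely $1/\xi$\\
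Point null hypothesis & $\ge1/(8|S|)$ \cite{LW26} & $1/D$, for every faithful family\\
Trigonometrically linear family & $\ge1/(8|S|)$ \cite{LW26} & $1/\xi$, with $\phi$ explicit\\
Tsallis entropy, integer $q\ge2$ & order $1/\epsilon$ for estimation \cite{LW26} & $(1+o(1))\kappa_q(c)/\epsilon$ at threshold $c$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Point null hypotheses.}
In the reductions of \cite{LW26}, the null hypothesis is a single point.
A point is not solid, but the exponent can still be determined, and its formula is simpler.

\begin{corollary}[Stein lemma]\label{cor:stein}
Let $\Theta_0=\{x_0\}$ and let $\Theta_1$ be solid.
Let $D$ be the supremum of all $a$ for which some plurisubharmonic $w\le\phi$ has $w(x_0)=0$ and $w\le-a$ on $\Theta_1$.
Then $0<D<\infty$, and both $Q_\delta$ and $\deg_\delta$ equal $(1+o(1))\log(1/\delta)/D$ as $\delta\to0$.
Moreover, no sequence of tests whose Type-I error stays bounded away from $1$ has Type-II exponent above $D$.
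\end{corollary}

\paragraph{Trigonometrically linear families.}
Here a barrier is a subharmonic function of one complex phase $\theta+iy$.

\begin{corollary}\label{cor:linear}
Let $U(\theta)=Ae^{-i\theta}+Be^{i\theta}+C$ be unitary and nonconstant.
Let $[-v_-,v_+]$ be the smallest interval containing $0$ and the spectrum of the Hermitian matrix $(A+B+C)^\dagger(B-A)$.
Then $U$ is faithful, and its growth function at $\theta+iy$ is
\[
\arsinh(v_+\sinh|y|)+\arsinh(v_-\sinh|y|).
\]
Hence the exponents in Theorem~\ref{thm:main} and Corollary~\ref{cor:stein} depend on $A,B,C$ only through $v_+$ and $v_-$.
\end{corollary}

\paragraph{Tsallis entropy.}
Let an unknown unitary give purified query access to a distribution $p$ on $[n]$, and let $F_q(p)=\sum_ip_i^q$.
The next statement is a case of Theorem~\ref{thm:threshold}, which treats every polynomial functional.

\begin{corollary}\label{cor:tsallis}
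Fix $n$, an integer $q\ge2$, and $c\in(n^{1-q},1)$ that is not of the form $j^{1-q}$ for an integer $j$.
For testing $F_q(p)\le c-\epsilon$ against $F_q(p)\ge c+\epsilon$,
\[
\lim_{\epsilon\to0}\ \lim_{\delta\to0}\frac{\epsilon\,Q_\delta}{\log(1/\delta)}
=\kappa_q(c):=q\max_{p:\,F_q(p)=c}\sqrt{F_{2q-1}(p)-c^2}.
\]
\end{corollary}

\subsection{Techniques}

\paragraph{From tests to barriers.}
The acceptance probability $f$ of a good test is nearly constant on each hypothesis, so its gradient is small on both.
We obtain a barrier as a limit of $T^{-1}\log\|\nabla f\|$.

\paragraph{From barriers to tests.}
This direction takes most of the work.
We first turn the barrier into a fixed circuit that either halts or continues.
Its vector $g$ of continuation amplitudes is small on both hypotheses, and the region of $X$ where $g$ is small does not connect them.
The test repeats this circuit coherently, at most $K$ times, until it halts.

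The resulting state is within $O(\|g\|^K)$ of an infinite-dimensional vector on which multiplication by a function holomorphic near that region is a bounded operator.
With these operators and relatively few extra queries, we make the infinite-dimensional vectors of the two hypotheses exactly orthogonal.
The only error comes from truncation, and it has probability $O(\|g\|^{2K})$.

Three ingredients have precedents.
Expanding a function in powers of a fixed polynomial is the lemniscate method \cite{Wal35}.
Finishing with a call that makes almost orthogonal states orthogonal is an idea of Duan, Feng, and Ying \cite{DFY09} for two fixed operations, and we carry it out on Gram kernels in the spirit of \cite{BSS03}.
Lemma~\ref{lem:amplitude} is an analogue of the extension theorems for powers of a section of a positive line bundle \cite{Zha95}.

\subsection{Discussion}

Our results fix the problem and let $\delta\to0$.
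The proof uses compactness, so it gives no rate of convergence, no uniformity in the dimension, and no bound on the number of gates.
An effective version would show how small $\delta$ must be before degree and query complexity agree.

Two further cases remain open.
Our converse covers solid sets and a point null hypothesis, but not null sets of intermediate dimension, such as $\{p=q\}$ in closeness testing.
Our tests also use inverse queries, and we do not determine the exponent without them.

\section{Preliminaries}

Logarithms are natural unless a base is shown.
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Frobenius norms.
We abbreviate plurisubharmonic to \emph{psh}, and call $w$ \emph{symmetric} if $w(z^*)=w(z)$.
We use the basic theory of psh functions \cite{Kli91,Ran95} and of commutative Banach algebras, together with the following result.
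The \emph{polynomial hull} $\widehat E$ of a compact $E\subset\mathbb C^N$ consists of the points at which $|P|\le\max_E|P|$ for every polynomial $P$.

\begin{theorem}[Polynomial hulls]\label{thm:hull}
Let $Y\subseteq\mathbb C^N$ be an irreducible algebraic set and let $E\subseteq Y$ be compact, so that $\widehat E\subseteq Y$.
\begin{enumerate}
\item[(a)] If $W:Y\to[-\infty,\infty)$ is locally the restriction of a psh function on an open subset of $\mathbb C^N$, then $\max_{\widehat E}W=\max_EW$.
\item[(b)] A function holomorphic near $\widehat E$ is a uniform limit of polynomials on $\widehat E$.
\end{enumerate}
\end{theorem}

In (a), $W$ extends to a psh function on $\mathbb C^N$ \cite{Col91,CGZ13}, and psh hulls in $\mathbb C^N$ equal polynomial hulls \cite[Theorem~4.3.4]{Hor90}.
Part (b) is the Oka--Weil theorem \cite[Theorem~2.7.7]{Hor90}.

A polynomial on $X$ is determined by its values on $\Theta$.
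Hence $U(z)^{-1}=U(z^*)^\dagger$ has polynomial entries, and $\phi$ is continuous, psh, symmetric, and zero on $\Theta$.
We evaluate a circuit at $z\in X$ by substituting $U(z)$ for $U$ and $U(z)^{-1}$ for $U^\dagger$.
Set
\[
\zeta(z)=(1\oplus U(z))\otimes(1\oplus U(z)^{-1}),\qquad\text{so that}\qquad\|\zeta(z)\|=e^{\phi(z)}.
\]
Applying $\zeta$ costs two queries.
Its top left entry is $1$, and its entries include those of $U^{\pm1}$.
Let $\cP_m$ be the space of functions $\tr(R\,\zeta^{\otimes m})$.
By faithfulness, every polynomial on $X$ lies in some $\cP_m$.
We call $\tr(R\,\zeta^{\otimes m})$ an \emph{$m$-amplitude} if $\|R\|_1\le1$.
By the singular value decomposition, an $m$-amplitude equals $\bra\alpha\zeta^{\otimes m}\otimes I\ket\beta$ for some unit vectors $\alpha,\beta$.

We write polar decompositions as $z=xe^{yH}$, where $x\in\Theta$, $y\ge0$, and $H$ is block-diagonal and Hermitian with $\|H\|=1$.
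Then $z^*=xe^{-yH}$.

\begin{lemma}\label{lem:growth}
There is a constant $C$ such that $y\le C\phi(xe^{yH})$ on $X$.
For each $R$ there is a constant $C_R$ such that, for $y\le R$ and $x,x'\in\Theta$,
\[
\phi(xe^{yH})\le C_Ry,\qquad|\phi(x'e^{yH})-\phi(xe^{yH})|\le C_R\|x'-x\|\,y .
\]
In particular, $\phi$ has compact sublevel sets and vanishes only on $\Theta$.
\end{lemma}

\begin{proof}
The matrices $z^{\pm1}$ are polynomials in the entries of $U(z)^{\pm1}$.
So $e^y=\max\|z^{\pm1}\|\le e^{O(1+\phi(z))}$, which proves the first claim when $\phi(z)\ge1$.
When $\phi(z)\le1$, the singular value decomposition gives $\|U(z)^{\pm1}-U(z^*)^{\pm1}\|\le2\sinh\phi(z)$.
Polynomials are Lipschitz on bounded sets, so $2y\le\|z-z^*\|=O(\phi(z))$.

Next, $\phi(xe^{yH})=\log^+\|G\|+\log^+\|G^{-1}\|$ with $G=U(x)^{-1}U(xe^{yH})$.
The matrices $G^{\pm1}$ are smooth in $(x,y,H)$ and equal $I$ at $y=0$.
Thus $G^{\pm1}-I$ and their derivatives in $x$ are $O(y)$ for $y\le R$.
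Since $\log^+\|\cdot\|$ is $1$-Lipschitz, the other two claims follow.
\end{proof}

\begin{lemma}\label{lem:solid}
Let $E$ be nonempty and solid, and let $\mathcal U_a$ be the set of psh functions $u\le\phi$ with $u\le-a$ on $E$.
\begin{enumerate}
\item[(a)] For $\epsilon>0$, each interior point of $E$ has a neighborhood in $X$ on which every $u\in\mathcal U_a$ is at most $-a+\epsilon$.
\item[(b)] A psh function that is at most $-a$ on the interior of $E$ is at most $-a$ on $E$.
\item[(c)] If $a$ is large enough, every $u\in\mathcal U_a$ is negative on $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an interior point $x_0$.
There is $\rho\in(0,1)$ such that, for all $x\in\Theta$ near $x_0$ and all unit $H$, the subharmonic function $\tau\mapsto u(xe^{i\tau H})$ is at most $-a$ on $[-\rho,\rho]$.
On $|\tau|\le4$ it is bounded above by a constant depending only on $U$.
Apply the two-constants theorem in this disc slit along $[-\rho,\rho]$.
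The harmonic measure of the slit at $\tau=-iy$ tends to $1$ as $y\to0$, which gives (a).
It is bounded below on $[0,\pi]$, and every point of $\Theta$ is $x_0e^{i\tau H}$ with $\tau\in[0,\pi]$, which gives (c).
For (b), extend the curve $\gamma$ holomorphically near $0$ and compose the function with it.
The result is subharmonic, and a segment is not thin at its endpoint.
\end{proof}

\section{The Exact Error Exponents}

We now prove Theorem~\ref{thm:main}.
The implication (i)$\Rightarrow$(ii) is the polynomial method.

\subsection{From polynomials to barriers}

Let $P$ be a bounded polynomial of degree $T$, and let $f$ be the polynomial on $X$ that extends $P(U(x))$. Then
\begin{equation}\label{eq:bw}
|f(z)-b|\le e^{T\phi(z)}\qquad(z\in X,\ b=0,1).
\end{equation}
To see this, write $U(z)=Ve^G$ with $V$ unitary and $G$ Hermitian.
The function $\tau\mapsto P(Ve^{i\tau G})-b$ is an exponential sum with frequencies in $[-T\phi(z),T\phi(z)]$, and it is bounded by $1$ on $\mathbb R$.
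The Phragm\'en--Lindel\"of principle at $\tau=-i$ gives \eqref{eq:bw}.

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
Let $f_T$ be the polynomials on $X$ given by (ii).
Fix a basis $(H_j)$ of the block-diagonal Hermitian matrices, and let $\nabla f(z)$ be the vector of derivatives of $f(ze^{i\tau H_j})$ at $\tau=0$.
Its entries are polynomials that are real on $\Theta$ when $f$ is.
So $u_T=T^{-1}\log\|\nabla f_T\|$ is psh and symmetric.

By \eqref{eq:bw} and Cauchy's estimates, the $u_T$ are locally uniformly bounded above and $\limsup u_T\le\phi$.
Let $w$ be the upper semicontinuous regularization of $\limsup u_T$.
It is psh, symmetric, and at most $\phi$.
For any $a<a_b$ and large $T$, Lemma~\ref{lem:solid}(a) applies to $T^{-1}\log|f_T-b|$.
Cauchy's estimates then give $w\le-a_b$ on the interior of $\Theta_b$, and Lemma~\ref{lem:solid}(b) extends this to $\Theta_b$.

Suppose a path in the open set $\{w<0\}$ joins $\Theta_0$ to $\Theta_1$.
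We may take it piecewise smooth.
By Hartogs' lemma, there is $\epsilon>0$ such that $\|\nabla f_T\|\le e^{-\epsilon T}$ along the path for all large $T$.
This is impossible, because $f_T$ tends to $0$ at one end and to $1$ at the other.
\end{proof}

\subsection{A test built from two circuits}

In the next proposition, the first circuit determines the exponent, and the second only separates the hypotheses coarsely.

\begin{proposition}\label{prop:test}
Let $\Omega\subseteq X$ and $r>1$. Suppose that the following hold.
\begin{enumerate}
\item[(A)] A circuit with $M$ queries prepares a state $g(x)\oplus h(x)\in\mathbb C^n\oplus\mathcal K$.
The coordinates $g_1,\dots,g_n$ generate the algebra of polynomials on $X$.
We have $r\|g\|<1$ on $\Theta_0\cup\Theta_1$, and $r\max_j|g_j|>1$ on $X\setminus\Omega$.
\item[(B)] A circuit with $\ell$ queries prepares a state $\chi(x)$.
There are orthonormal vectors $e_0,e_1$ such that $\chi(z)$ is within $1/50$ of one of them for every $z\in\Omega$, and within $1/50$ of $e_b$ for $z\in\Theta_b$.
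\end{enumerate}
Then for every $K$ there is a test with $KM+2K\ell\log_2r+O(1)$ queries whose error at each $x\in\Theta_0\cup\Theta_1$ is $O(\|g(x)\|^{2K})$.
The implied constants do not depend on $K$ or $x$.
\end{proposition}

\begin{proof}
Below, $x$ and $x'$ range over $\Theta_0\cup\Theta_1$.
Call the pair $(x,x')$ \emph{mixed} if its two points lie in different hypotheses.
Put
\[
e_+=(e_0+e_1)/\sqrt2,\qquad\omega(x,x')=\langle\chi(x),\chi(x')\rangle,\qquad\beta(x,x')=\langle\chi(x),e_+\rangle\langle e_+,\chi(x')\rangle .
\]

\emph{Step 1: an expansion in powers of $g$.}
Let $\mathcal A$ consist of the functions
\begin{equation}\label{eq:series}
\sum_{\mu,\nu\in\mathbb N^n}c_{\mu\nu}\,\overline{(rg(x))^\mu}\,(rg(x'))^\nu,\qquad\sum|c_{\mu\nu}|<\infty,
\end{equation}
normed by the infimum of $\sum|c_{\mu\nu}|$ over all such representations.
This is a quotient of an $\ell^1$ convolution algebra, so it is a commutative unital Banach algebra.
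It contains $\overline{p(x)}\,p'(x')$ for all polynomials $p,p'$ on $X$, and hence contains $\omega$ and $\beta$.

Let $\mathfrak m$ be a character of $\mathcal A$.
The map $p'\mapsto\mathfrak m(p'(x'))$ is a unital homomorphism on the polynomials on $X$, so it is evaluation at a point $z'\in X$.
Characters have norm one, so $r|g_j(z')|\le1$ for all $j$, and therefore $z'\in\Omega$.
In the same way, $\mathfrak m(\overline{p(x)})=\overline{p(z)}$ for some $z\in\Omega$.
By (B), $\mathfrak m(\omega)=\langle\chi(z),\chi(z')\rangle$ is within $1/20$ of $0$ or of $1$, and $|\mathfrak m(\beta)|>1/3$.

It follows that $t-\omega$ is invertible in $\mathcal A$ for $|t|=1/8$.
Also $\beta$ is invertible, and $\|\beta^{-N}\|=O(4^N)$ by the spectral radius formula.
Define
\[
\varphi_N=\beta^{-N}\cdot\frac1{2\pi i}\oint_{|t|=1/8}\frac{t^N(1+t)}{2(1-t)}\,(t-\omega)^{-1}\,dt\ \in\mathcal A .
\]
Then $\varphi_N$ has a representation \eqref{eq:series} with $\sum|c_{\mu\nu}|\le C_02^{-N}$, where $C_0$ does not depend on $N$.
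On mixed pairs $|\omega|<1/8$, so Cauchy's formula gives
\begin{equation}\label{eq:phiN}
\varphi_N\,\beta^N=\omega^N\,\frac{1+\omega}{2(1-\omega)}\qquad\text{on mixed pairs.}
\end{equation}
Fix the least $N\ge1$ with $C_0r^{2K}2^{-N}\le1/2$. Then $N\le2K\log_2r+O(1)$.

\emph{Step 2: repeating until the circuit halts.}
Take $K$ registers.
Run circuit (A) on each in turn, controlled on all earlier registers lying in $\mathbb C^n$.
Up to a fixed isometry, these $KM$ queries prepare
\[
\Psi(x)=\Big(\bigoplus_{i<K}g(x)^{\otimes i}\otimes h(x)\Big)\oplus g(x)^{\otimes K}.
\]
Embed this state in $\big(\bigoplus_{i\ge0}(\mathbb C^n)^{\otimes i}\otimes\mathcal K\big)\oplus(\mathbb C^n)^{\otimes K}$, and compare it with the unnormalized vector
\[
\Psi^\sharp(x)=\Big(\bigoplus_{i\ge0}\lambda_i\,g(x)^{\otimes i}\otimes h(x)\Big)\oplus0,\qquad\lambda_i=r^{\max\{i-K,0\}} .
\]
Since $r\|g\|<1$ on the compact set $\Theta_0\cup\Theta_1$,
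\begin{equation}\label{eq:close}
\|\Psi(x)-\Psi^\sharp(x)\|^2\le\|g(x)\|^{2K}\Big(1+\frac1{1-r^2\|g(x)\|^2}\Big)=O(\|g(x)\|^{2K}).
\end{equation}

For a multi-index $\mu$ with $|\mu|=j$, define an operator $S_\mu$ as follows.
It maps level $i+j$ to level $i$ by contracting the first $j$ tensor factors with a fixed basis word of type $\mu$ and multiplying by $r^j\lambda_i/\lambda_{i+j}$.
It is zero on the remaining summands.
Since $\lambda_i\le r^i$ and $\lambda_{i+j}\ge r^{i+j-K}$,
\[
S_\mu\Psi^\sharp(x)=(rg(x))^\mu\,\Psi^\sharp(x),\qquad\|S_\mu\|\le r^K .
\]

\emph{Step 3: exact orthogonality.}
Let $\Phi_x=\Psi^\sharp(x)\otimes\chi(x)^{\otimes N}$.
Using the coefficients of $\varphi_N$, set
\[
\Gamma=\sum_{\mu,\nu}c_{\mu\nu}\,S_\mu^\dagger S_\nu\otimes(\ket{e_+}\bra{e_+})^{\otimes N},\qquad E=\tfrac12(I+\Gamma+\Gamma^\dagger).
\]
The choice of $N$ gives $\|\Gamma\|\le1/2$, so $0\preceq E\preceq I$.
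On mixed pairs, \eqref{eq:phiN} yields
\[
\langle\Phi_x,\Gamma\Phi_{x'}\rangle=\langle\Psi^\sharp(x),\Psi^\sharp(x')\rangle\,\varphi_N\beta^N=\langle\Phi_x,\Phi_{x'}\rangle\,\frac{1+\omega}{2(1-\omega)} .
\]
Exchanging $x$ with $x'$ and conjugating gives the same identity for $\Gamma^\dagger$.
Therefore $\langle\Phi_x,E\Phi_{x'}\rangle=\langle\Phi_x,\Phi_{x'}\rangle/(1-\omega)$ on mixed pairs.

One controlled run of circuit (B) implements the isometry
\[
L_x:\ v\longmapsto\ket0\otimes\sqrt{I-E}\,v\otimes\ket0+\ket1\otimes\sqrt E\,v\otimes\chi(x).
\]
On mixed pairs,
\[
\langle L_x\Phi_x,L_{x'}\Phi_{x'}\rangle=\langle\Phi_x,\Phi_{x'}\rangle-(1-\omega)\langle\Phi_x,E\Phi_{x'}\rangle=0 .
\]
Let $\Pi$ project onto the closed span of $\{L_x\Phi_x:x\in\Theta_0\}$.
It annihilates $L_x\Phi_x$ for every $x\in\Theta_1$.

The test prepares $\Psi(x)\otimes\chi(x)^{\otimes N}$, applies $L_x$, and measures $\{\Pi,I-\Pi\}$.
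It makes $KM+(N+1)\ell$ queries, and its error is at most the left side of \eqref{eq:close}.
The states that actually occur lie in a finite-dimensional subspace independent of $x$.
Restricting the isometry and compressing the measurement to it gives a finite circuit.
\end{proof}

\subsection{From plurisubharmonic functions to circuits}

For $a=(a_0,a_1)$ with $a_0,a_1\ge0$, let $\bar a=\max\{a_0,a_1\}$.
Let $\cW(a)$ be the set of psh functions $v\le\phi$ with $v\le-a_b$ on $\Theta_b$ for $b=0,1$.

Let $Y$ be the closure of $\{\lambda\zeta(z):\lambda\in\mathbb C,\ z\in X\}$.
As the closure of the image of an irreducible variety under a regular map, $Y$ is an irreducible algebraic cone.
The set $\zeta(X)$ is closed by Lemma~\ref{lem:growth}.
So a point $Z\in Y$ with top left entry $\lambda\ne0$ equals $\lambda\zeta(z)$ for some $z$, and by faithfulness $z$ is a polynomial function of $Z/\lambda$.

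\begin{lemma}\label{lem:poly}
Let $v\in\cW(a)$, $v(z_0)\ge0$, and $\eta>0$.
There are $m\ge1$ and $p\in\cP_m$ such that $m^{-1}\log|p|\in\cW(a)$ and $|p(z_0)|>e^{-\eta m}$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ with $\gamma\bar a<\eta$, and let $\tilde v=\max\{(1-\gamma)v,\phi-\bar a\}$.
Then $\tilde v\le\phi$, and $\tilde v=\phi-\bar a$ wherever $\phi\ge\bar a/\gamma$.
Define $W$ on $Y$ by
\[
W(\lambda\zeta(z))=\max\{0,\log|\lambda|+\tilde v(z)\}\qquad(\lambda\ne0),
\]
and by $W(Z)=\max\{0,\log\|Z\|-\bar a\}$ when the top left entry of $Z$ is zero.
The second formula is valid on a neighborhood in $Y$ of each such point, including the origin, near which $W=0$.
Hence Theorem~\ref{thm:hull}(a) applies to $W$.

Consider the compact set
\[
E=\{Z\in Y:\|Z\|\le1\}\cup\bigcup_{b=0,1}\{\lambda\zeta(x):x\in\Theta_b,\ |\lambda|\le e^{a_b}\}.
\]
We have $W\le\gamma\bar a<\eta$ on $E$, and $W\ge\eta$ at $Z_0=e^\eta\zeta(z_0)$.
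So $Z_0\notin\widehat E$, and some polynomial $P$ satisfies $|P(Z_0)|>1\ge\max_E|P|$.

The set $E$ is invariant under multiplication by phases, so each homogeneous part of $P^j$ is bounded by $1$ on $E$.
There are $O(j)$ such parts.
For large $j$, one of them therefore exceeds $1$ in modulus at $Z_0$.
Its degree $m$ is positive, and its composition with $\zeta$ is the required $p$.
\end{proof}

\begin{lemma}\label{lem:amplitude}
Let $p\in\cP_m$ satisfy $|p|\le e^{m\phi}$ on $X$, where $m\ge1$, and let $\eta>0$.
Then $e^{-\eta mj}p^j$ is an $mj$-amplitude for all large $j$.
\end{lemma}

\begin{proof}
Give the homogeneous polynomial functions of degree $i$ on $Y$ the norm
\[
\|P\|=\min\{\|R\|_1:P(Z)=\tr(RZ^{\otimes i})\text{ on }Y\}.
\]
These norms are submultiplicative, so the $\ell^1$-sum of these spaces over $i\ge0$ is a commutative unital Banach algebra.
A character sends the coordinate functions to the entries of a matrix $Z$.
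This matrix satisfies the equations of $Y$, and $|\tr(RZ)|\le\|R\|_1$ for all $R$.
Thus $Z\in Y$ and $\|Z\|\le1$.

Let $P$ be homogeneous of degree $m$ with $P\circ\zeta=p$.
By continuity, $|P(Z)|\le\|Z\|^m$ on $Y$.
The spectral radius of $P$ is therefore at most $1$, and $\|P^j\|\le e^{\eta mj}$ for large $j$.
\end{proof}

The loss $\eta$ in these lemmas is paid for by runs of circuit (B).
That circuit must therefore be fixed before $\eta$ is chosen.
The next lemma provides the margin needed to do so.

\begin{lemma}\label{lem:margin}
Let $w\in\cW(a)$ be symmetric and let $0<\gamma<1/3$.
For every $z$ in some open neighborhood of $\{w\ge0\}$, there is $v\in\cW((1-3\gamma)a)$ with $v(z)\ge0$.
\end{lemma}

\begin{proof}
Let $w(z_0)\ge0$.
If $z_0\notin\Theta$, then $\phi(z_0)>0$.
Take $p$ from Lemma~\ref{lem:poly} with $\eta=\gamma\phi(z_0)$.
The function $v=(1-\gamma)m^{-1}\log|p|+\gamma\phi$ lies in $\cW((1-\gamma)a)$ and is positive near $z_0$.

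Now let $z_0\in\Theta$, and let $z=xe^{yH}$ be close to $z_0$.
On the strip $|\Im\tau|\le y$, the subharmonic function $w(z_0e^{i\tau H})-\Re(\tau^2)$ tends to $-\infty$ at infinity and is nonnegative at $0$.
It is therefore nonnegative at some boundary point $t\pm iy$, where we take $t=0$ if $y=0$.
By symmetry of $w$ and Lemma~\ref{lem:growth},
\[
t^2-y^2\le w(z_0e^{itH}e^{yH})\le O(y).
\]
Hence $u=z_0e^{itH}x^{-1}\in\Theta$ tends to $I$ as $z\to z_0$.
The translate $w_u(z')=w(uz')$ satisfies $w_u(z)\ge-y^2$.

Put $R=1+2\bar a/\gamma$.
For $z$ close enough to $z_0$, Lemma~\ref{lem:growth} gives $\phi(uz')\le(1+\gamma/2)\phi(z')$ whenever $\phi(z')\le R$.
We also have $w_u\le-(1-\gamma)a_b$ on $\Theta_b$, by upper semicontinuity if $a_b>0$ and trivially if $a_b=0$.
Thus $v_0=(1-2\gamma)w_u+\gamma\phi$ is at most $(1-\gamma/2)\phi$ on $\{\phi<R\}$, and at most $-(1-3\gamma)a_b$ on $\Theta_b$.

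Let $v=\max\{v_0,\phi-\bar a\}$ on $\{\phi<R\}$, and $v=\phi-\bar a$ elsewhere.
The two expressions agree where $R-1\le\phi<R$, so $v$ is psh and lies in $\cW((1-3\gamma)a)$.
Finally, $v(z)\ge-y^2+\gamma y/C\ge0$ for small $y$.
\end{proof}

\begin{lemma}\label{lem:coarse}
Let $w$ be a barrier, and let $\Omega\supseteq\Theta_0\cup\Theta_1$ have compact closure contained in $\{w<0\}$.
Then a circuit satisfying (B) exists.
\end{lemma}

\begin{proof}
Let $\sigma=0$ on the components of $\{w<0\}$ that meet $\Theta_0$, and $\sigma=1$ on the others.
Then $\sigma$ is holomorphic and symmetric, and equals $b$ on $\Theta_b$.
Embed $X$ as an algebraic set by $z\mapsto(z,z^{-1})$.
By Theorem~\ref{thm:hull}(a), the hull of $\overline\Omega\cup\overline\Omega{}^{*}$ lies in $\{w<0\}$.
By part (b), some polynomial $s$ is within $1/200$ of $\pi\sigma/2$ there.
Replacing $s(z)$ by $(s(z)+\overline{s(z^*)})/2$, we may assume that $s$ is real on $\Theta$.

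For some $\alpha>0$, the function $s/\alpha$ is an amplitude.
The Hadamard test gives a circuit $V$ and a fixed reflection $J_0$ such that $J=V^{-1}J_0V$ satisfies $\bra0J\ket0=s/\alpha$.
This holds on $\Theta$, and hence on $X$.
Let $\bar J$ be the average of $L$ copies of $J$ acting on separate registers.
With $\mathsf Y$ the Pauli matrix on one more qubit, set
\[
\chi=\exp(-i\alpha\bar J\otimes\mathsf Y)\,\ket0^{\otimes L}\ket0 .
\]
This is prepared by a circuit, because the exponential is a fixed unitary conjugated by $V^{\otimes L}$.

Let $\Delta=-i(\alpha\bar J-s)\otimes\mathsf Y$.
On $\overline\Omega$, the norm $\|\Delta\|$ is bounded independently of $L$.
Since $(\alpha J-s)\ket0$ is orthogonal to $\ket0$, the vector $\Delta\ket0^{\otimes L}\ket0$ is an average of $L$ bounded orthogonal vectors, and has norm $O(L^{-1/2})$.
The inequality $\|(e^\Delta-I)v\|\le e^{\|\Delta\|}\|\Delta v\|$ now gives
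\[
\chi(z)=\ket0^{\otimes L}\big(\cos s(z)\ket0+\sin s(z)\ket1\big)+O(L^{-1/2})
\]
uniformly on $\overline\Omega$.
For large $L$, condition (B) holds with $e_b=\ket0^{\otimes L}\ket b$.
\end{proof}

\subsection{From barriers to tests}

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
Let $w$ be an $(a_0,a_1)$-barrier.
Fix $\gamma\in(0,1/3)$ and put $a'=(1-3\gamma)a$.
Let $\mathcal S$ be the set of points at which some member of $\cW(a')$ is nonnegative.
It contains a neighborhood of $\{w\ge0\}$ by Lemma~\ref{lem:margin}.
It contains $\{\phi\ge\bar a\}$ because $\phi-\bar a\in\cW(a')$.
Hence $X\setminus\mathcal S$, which includes both hypotheses, lies in an open set $\Omega$ whose closure is a compact subset of $\{w<0\}$.
Lemma~\ref{lem:coarse} supplies circuit (B), with some number $\ell$ of queries.

Now choose $\eta>0$ with $3\eta<\min\{a_0',a_1'\}$, and put $R=\bar a+2\log(d+1)$.
Apply Lemma~\ref{lem:poly} at every point of the compact set $\{\phi\le R\}\setminus\Omega\subseteq\mathcal S$.
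By compactness, we obtain finitely many $p_j\in\cP_{m_j}$ with $m_j^{-1}\log|p_j|\in\cW(a')$, such that $\max_jm_j^{-1}\log|p_j|>-\eta$ on that set.
For a large common multiple $m$ of the $m_j$, list the functions
\[
e^{-\eta m}p_j^{m/m_j}\qquad\text{and}\qquad e^{-\bar am}\cdot(\text{the distinct entries of }\zeta^{\otimes m}).
\]
This list has the following properties.
\begin{itemize}
\item Every member is an $m$-amplitude. For the first kind this is Lemma~\ref{lem:amplitude}.
\item Every member has modulus at most $e^{-a_b'm}$ on $\Theta_b$.
\item At every point outside $\Omega$, some member has modulus above $e^{-2\eta m}$. Where $\phi>R$, this holds because some entry of $\zeta$ has modulus at least $e^\phi/(d+1)^2>e^{\bar a}$.
\item The members generate all polynomials on $X$, since they include multiples of the entries of $U^{\pm1}$.
\item Their number $n$ is polynomial in $m$, so $n\le e^{2\eta m}$ for large $m$.
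\end{itemize}

Write the $j$th member as $\bra{\alpha_j}\zeta^{\otimes m}\otimes I\ket{\beta_j}$.
Apply $\zeta^{\otimes m}\otimes I$ to the second register of $n^{-1/2}\sum_j\ket j\ket{\beta_j}$.
Let $g_j$ be the coordinate of the result along $\ket j\ket{\alpha_j}$, so that $g_j$ is the $j$th member divided by $\sqrt n$.
Then $\|g\|\le e^{-a_b'm}$ on $\Theta_b$, and (A) holds with $M=2m$ and $r=e^{3\eta m}$.

Proposition~\ref{prop:test} gives tests with at most $2mK(1+5\eta\ell)+O(1)$ queries and error $O(e^{-2mKa_b'})$ on $\Theta_b$.
Their exponents are at least $(1-3\gamma)a_b/(1+5\eta\ell)$.
The number $\ell$ does not depend on $\eta$.
Letting $\eta\to0$ and then $\gamma\to0$, and taking a diagonal sequence, proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chernoff}]
Suppose $\liminf\deg_\delta/\log(1/\delta)<1/a$.
Then (ii) holds for $(a,a)$ with $T=\lfloor\log(1/\delta)/a\rfloor$ along a sequence $\delta\to0$, so $a\le\xi$.
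Together with (iii)$\Rightarrow$(i) and $\deg_\delta\le Q_\delta$, this gives both limits.

By faithfulness, $U(\Theta_0)$ and $U(\Theta_1)$ are disjoint compact sets.
The Stone--Weierstrass theorem gives a bounded polynomial with error $1/3$, and majority amplification gives $\deg_\delta=O(\log(1/\delta))$.
Hence $\xi>0$.
Since $\Theta$ is path connected, Lemma~\ref{lem:solid}(c) gives $\xi<\infty$.
\end{proof}

\section{Applications}

\subsection{Point null hypotheses}

We obtain a barrier by adding a logarithmic pole at the null point.

\begin{proof}[Proof of Corollary~\ref{cor:stein}]
For the converse, let $f_T$ come from bounded polynomials of degree $T$, for infinitely many $T$.
Suppose that $f_T(x_0)$ is bounded away from $1$ and that $1-f_T\le e^{-aT}$ on $\Theta_1$.
The upper semicontinuous regularization of $\limsup T^{-1}\log|1-f_T|$ is psh.
It is at most $\phi$ by \eqref{eq:bw}, vanishes at $x_0$, and is at most $-a$ on $\Theta_1$ by Lemma~\ref{lem:solid}.
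So $a\le D$.
The bounds $0<D<\infty$ follow as in Corollary~\ref{cor:chernoff}.

Now let $0<a<D$, and take a function $w$ as in the definition of $D$.
Replacing it by $\max\{w(z),w(z^*)\}$, we may assume that it is symmetric.
Fix $\gamma\in(0,1/3)$ and put $a'=(1-3\gamma)a$.
Let $V$ be the upper semicontinuous regularization of the supremum of $\cW((0,a'))$.
It is symmetric, and it belongs to $\cW((0,a'))$ by Lemma~\ref{lem:solid}.
By Lemma~\ref{lem:margin}, $V\ge0$ on an open neighborhood $\mathcal N$ of $x_0$.
In particular, $\mathcal N$ does not meet $\Theta_1$.

Consider the symmetric functions
\[
\psi(z)=\log\frac{\|z\|_2^2+\|z^{-1}\|_2^2}{2\tr I},\qquad\rho(z)=\|z-x_0\|_2^2+\|z^{-1}-x_0^{-1}\|_2^2 .
\]
The function $\psi$ is strictly psh, because $z\mapsto[z:z^{-1}]$ is an immersion into projective space.
By Lemma~\ref{lem:growth}, $0\le\psi\le2y\le2C\phi$.
Let $\vartheta\ge0$ be a smooth function of $\rho$ that equals $1$ near $x_0$ and has compact support in $\mathcal N\cap\{\rho<1\}$.
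For small $t>0$, the function $v=\psi/(2C)+t\vartheta\log\rho$ is psh.
It is at most $\phi$, equals $-\infty$ at $x_0$, and is nonnegative off the support of $\vartheta$.

Every path from $x_0$ to $\Theta_1$ crosses $\mathcal N\setminus\operatorname{supp}\vartheta$.
Hence $(1-\gamma)V+\gamma v$ is an $(a_0,(1-\gamma)a')$-barrier for every $a_0>0$.
Apply (iii)$\Rightarrow$(i), and let $\gamma\to0$ and $a\to D$.
\end{proof}

\subsection{Trigonometrically linear families}\label{sec:linear}

Each such family factors into two phase rotations, which reduces the computation to dimension two.

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Write $z=e^{i\theta}$.
The coefficients of $z^2$ in $U^\dagger U=UU^\dagger=I$ give $A^\dagger B=BA^\dagger=0$.
If $B\ne0$, then $\tr(B^\dagger U)=\|B\|_2^2z+\tr(B^\dagger C)$ expresses $z$ through $U$, and its conjugate expresses $z^{-1}$ through $U^{-1}$.
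The case $A\ne0$ is the same.
So $U$ is faithful.

Let $P_-$ project onto the range of $A^\dagger$.
Since $AP_-=A$ and $BP_-=0$, the unitary $U(0)^\dagger U(\theta)e^{i\theta P_-}$ is affine in $z$.
It equals $I$ at $z=1$, so it has the form $I-P_++zP_+$.
Unitarity forces $(I-P_+)^\dagger P_+=0$, so $P_+$ is an orthogonal projection.
Thus
\[
U(\theta)=U(0)\,e^{i\theta P_+}e^{-i\theta P_-},\qquad P_+-P_-=-iU(0)^\dagger U'(0)=(A+B+C)^\dagger(B-A).
\]

The singular values of $U(\theta+iy)$ are those of $e^{-yP_+}e^{yP_-}$.
By Jordan's lemma, the space splits into common invariant lines, and common invariant planes on which both projections have rank one.
On a line, $P_+-P_-$ is a scalar $\lambda\in\{0,\pm1\}$, and the singular value is $e^{-\lambda y}$.
On a plane where $P_+-P_-$ has eigenvalues $\pm\lambda$, we have $\tr(P_+P_-)=1-\lambda^2$.
There the determinant is $1$, and the squared singular values sum to
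\[
\tr(e^{-2yP_+}e^{2yP_-})=2+4\lambda^2\sinh^2y .
\]
In both cases, the singular values are $\exp(-\arsinh(\lambda\sinh y))$ as $\lambda$ runs over the eigenvalues of $P_+-P_-$.
Taking the largest and the smallest gives the formula.
\end{proof}

\subsection{Threshold problems and Tsallis entropy}

For $x\in\Theta$ and a unit direction $H$, let $\spr(x,H)$ be the length of the smallest interval containing $0$ and the spectrum of $-iU(x)^\dagger\frac{d}{dt}U(xe^{itH})|_{t=0}$.
For a polynomial $F$ that is real on $\Theta$, let $\partial_HF(x)=\frac{d}{dt}F(xe^{itH})|_{t=0}$.
Taylor expansion gives, uniformly in $x$ and $H$,
\begin{equation}\label{eq:taylor}
\phi(xe^{\pm yH})=y\spr(x,H)+O(y^2),\qquad|\Im F(xe^{yH})|=y|\partial_HF(x)|+O(y^2).
\end{equation}
The function $\spr$ is continuous, and it is bounded away from zero by Lemma~\ref{lem:growth}.

\begin{theorem}[Leading constant at a threshold]\label{thm:threshold}
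Let $c$ be a regular value attained by $F$ on $\Theta$.
For $\Theta_0=\{F\le c-\epsilon\}$ and $\Theta_1=\{F\ge c+\epsilon\}$, as $\epsilon\to0$,
\[
\xi=(1+o(1))\frac\epsilon\kappa,\qquad\kappa=\max_{F(x)=c,\ \|H\|=1}\frac{|\partial_HF(x)|}{\spr(x,H)} .
\]
\end{theorem}

\begin{proof}
Assume $c=0$.
The function $G_\epsilon(\tau)=|\Im\sqrt{\tau^2-\epsilon^2}|$ is subharmonic on $\mathbb C$.
It vanishes on the real rays $|\tau|\ge\epsilon$, is harmonic off them, and is at least $\epsilon$ on the imaginary axis.
Taking real and imaginary parts of the square root gives
\[
|\Im\tau|\le G_\epsilon(\tau)\le|\Im\tau|+\epsilon,\qquad
G_\epsilon(\tau)\le\frac{|\Im\tau|}{\sqrt{1-\epsilon^2/(\Re\tau)^2}}\quad\text{if }|\Re\tau|>\epsilon .
\]

For the lower bound on $\xi$, fix $\kappa<\kappa'<\kappa''$.
By \eqref{eq:taylor}, there is $\rho>0$ such that $|\Im F|\le\kappa'\phi$ on $\mathcal N=\{\phi<\rho,\ |\Re F|<\rho\}$.
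Define
\[
w=\max\{G_\epsilon(F)/\kappa'',\phi\}-\epsilon/\kappa''\ \text{ on }\mathcal N,\qquad w=\phi-\epsilon/\kappa''\ \text{ elsewhere.}
\]
For small $\epsilon$, the maximum equals $\phi$ at all points of $\mathcal N$ with $\phi\ge\rho/2$ or $|\Re F|\ge\rho/2$.
So $w$ is psh.
It is symmetric, at most $\phi$, and equal to $-\epsilon/\kappa''$ on both hypotheses.
It is nonnegative on $\{\Re F=0\}$, which separates them.
Hence $\xi\ge\epsilon/\kappa''$.

For the upper bound, let $(x,H)$ attain $\kappa$, and rescale $H$ so that $\spr(x,H)=1$ and $\partial_HF(x)=\kappa$.
Fix $\gamma>0$ and put $\epsilon'=(1+\gamma)\epsilon/\kappa$.
For some $\rho>0$ independent of $\epsilon$, we have $\phi(xe^{i\tau H})\le(1+\gamma)|\Im\tau|$ on $|\tau|\le\rho$, and the segments $[-\rho,-\epsilon']$ and $[\epsilon',\rho]$ map into $\Theta_0$ and $\Theta_1$.
Given an $(a,a)$-barrier $w$, consider
\[
u(\tau)=w(xe^{i\tau H})-(1+\gamma)G_{\epsilon'}(\tau).
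\]
It is nonpositive on the disc, at most $-a$ on the two segments, and subharmonic off them.
The harmonic measure of the segments tends to $1$ uniformly on $(-\epsilon',\epsilon')$ as $\epsilon\to0$.
So $u\le-(1-o(1))a$ on this interval.
At some point of the interval $w\ge0$, and there $u\ge-(1+\gamma)\epsilon'$.
Thus $a\le(1+o(1))(1+\gamma)^2\epsilon/\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tsallis}]
Here $\Theta=\mathrm U(d)$, $U(x)=x$, and $p_i=\bra0x^\dagger\Pi_ix\ket0$, where $\Pi_i$ projects onto the label $i$.
Put $O=x^\dagger\big(\sum_iqp_i^{q-1}\Pi_i\big)x$.
Then $\partial_HF_q=i\bra0[O,H]\ket0$, and the standard deviation of $O$ in the state $\ket0$ is
\[
\sigma=q\sqrt{F_{2q-1}(p)-F_q(p)^2}.
\]
It vanishes only if $p$ is uniform on its support, which the assumption on $c$ excludes when $F_q(p)=c$.

The standard deviation of $H$ is at most $\spr(x,H)/2$, so the Cauchy--Schwarz inequality gives $|\partial_HF_q|\le\sigma\spr(x,H)$.
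Equality holds for $H=i\ket0\bra u-i\ket u\bra0$, where $\ket u=(O-\bra0O\ket0)\ket0/\sigma$.
Hence $c$ is a regular value, both hypothesis sets are solid for small $\epsilon$, and $\kappa=\kappa_q(c)$.
Theorem~\ref{thm:threshold} and Corollary~\ref{cor:chernoff} complete the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Aci01} A.~Ac\'in. Statistical distinguishability between unitary operations. \emph{Phys. Rev. Lett.} 87, 2001.

\bibitem{Amb06} A.~Ambainis. Polynomial degree vs.\ quantum query complexity. \emph{J. Comput. Syst. Sci.} 72, 2006.

\bibitem{ABP19} S.~Arunachalam, J.~Bri\"et, and C.~Palazuelos. Quantum query algorithms are completely bounded forms. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{ACM+07} K.~M.~R. Audenaert et al. Discriminating states: The quantum Chernoff bound. \emph{Phys. Rev. Lett.} 98, 2007.

\bibitem{BSS03} H.~Barnum, M.~Saks, and M.~Szegedy. Quantum query complexity and semi-definite programming. In \emph{CCC}, 2003.

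\bibitem{BBC+01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.

\bibitem{Che52} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 1952.

\bibitem{Col91} M.~Col\c{t}oiu. Traces of Runge domains on analytic subsets. \emph{Math. Ann.} 290, 1991.

\bibitem{CGZ13} D.~Coman, V.~Guedj, and A.~Zeriahi. Extension of plurisubharmonic functions with growth control. \emph{J. Reine Angew. Math.} 676, 2013.

\bibitem{DFY09} R.~Duan, Y.~Feng, and M.~Ying. Perfect distinguishability of quantum operations. \emph{Phys. Rev. Lett.} 103, 2009.

\bibitem{EY11} A.~Eremenko and P.~Yuditskii. Polynomials of the best uniform approximation to $\operatorname{sgn}(x)$ on two intervals. \emph{J. Anal. Math.} 114, 2011.

\bibitem{Fuc78} W.~H.~J. Fuchs. On the degree of Chebyshev approximation on sets with several components. \emph{Izv. Akad. Nauk Armyan. SSR Ser. Mat.} 13, 1978.

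\bibitem{Haa19} J.~Haah. Product decomposition of periodic functions in quantum signal processing. \emph{Quantum} 3, 2019.

\bibitem{Hoe65} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem{Hor90} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, 3rd edition, 1990.

\bibitem{IH09} H.~Imai and M.~Hayashi. Fourier analytic approach to phase estimation. arXiv:0810.5602.

\bibitem{Kli91} M.~Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.

\bibitem{LW26} C.~Liu and Q.~Wang. Quantum composite hypothesis testing with small error. In \emph{NeurIPS}, 2026. arXiv:2611.39646.

\bibitem{MdW23} N.~S. Mande and R.~de Wolf. Tight bounds for quantum phase estimation and related problems. In \emph{ESA}, 2023.

\bibitem{MW24} D.~Motlagh and N.~Wiebe. Generalized quantum signal processing. \emph{PRX Quantum} 5, 2024.

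\bibitem{NKK+23} B.~N\'emeth, B.~K\"ov\'er, B.~Kulcs\'ar, R.~B. Mikl\'osi, and A.~Gily\'en. On variants of multivariate quantum signal processing and their characterizations. arXiv:2312.09072.

\bibitem{NS09} M.~Nussbaum and A.~Szko\l{}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37, 2009.

\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{RC22} Z.~M. Rossi and I.~L. Chuang. Multivariable quantum signal processing (M-QSP): prophecies of the two-headed oracle. \emph{Quantum} 6, 2022.

\bibitem{SY23} A.~She and H.~Yuen. Unitary property testing lower bounds by polynomials. In \emph{ITCS}, 2023.

\bibitem{Wal35} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. AMS, 1935.

\bibitem{Zha95} S.~Zhang. Positive line bundles on arithmetic varieties. \emph{J. Amer. Math. Soc.} 8, 1995.

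\end{thebibliography}
\end{document}
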